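\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,bm}
\usepackage[margin=1in]{geometry}
\newcommand{\p}{\textup{P}}
\newcommand{\bp}{\mathbf{P}}
\newcommand{\be}{\mathbf{E}}
\newcommand{\cri}{\textup{Cr}}
\newcommand{\heta}{\hat{\eta}}
\newcommand{\mms}{\textup{MMS}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf Sharp Model Size Bounds for Variable Screening via Random Subspace Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random subspace ensemble (RaSE) screening ranks $p$ predictors by how often they appear in the best of $B_2$ random subspaces of size at most $D$. Tian and Feng proved that the top $O(D)$ predictors contain all signals, and they recommend $D=[\sqrt n]$. We show that, for the same algorithm and under the same assumption on the criterion, the top $O(\log B_2/\log(p/D))$ predictors suffice. This number is bounded whenever $B_2$ is polynomial in $p/D$. The result extends to all signals that are selected at a rate of larger order than chance, and its leading constant is optimal. For signals of detection complexity $d$, we determine the worst-case model size as a function of $B_2$. In particular, rank consistency, previously established for $d=1$, holds for every $d\ge2$ above a sharp threshold: the expected number of the $B_2$ subspaces that cover a given $d$-set must exceed $\log 2$. Finally, we prove sure screening for iterative RaSE with any fixed number of iterations and $B_2\asymp p/D$.
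\end{abstract}

\noindent{\it Keywords:} Variable screening; Random subspace method; Minimum model size; Sure screening property; Rank consistency; Phase transition

\section{Introduction}\label{sec:intro}

When the number of predictors $p$ is far larger than the sample size $n$, an analysis often begins by discarding most of them. \cite{fan2008} formalized what this step should achieve: with probability tending to one, the retained set should contain every signal. The value of such a sure screening guarantee depends on the size of the retained set, which determines both the cost and the accuracy of the analysis that follows.

Many screening methods score one predictor at a time, for instance by Pearson correlation \citep{fan2008} or distance correlation \citep{li2012}. They can overlook signals that matter only in combination with others. One remedy is to iterate \citep{fan2009}. Another is to examine random subsets of the predictors, following \cite{ho1998}. Methods of the second kind include sequential random subspaces for trees \citep{sutera2018}, AdaSub \citep{staerk2021} and minipatch selection \citep{yao2020}. Most recently, \cite{liu2026} proved exact selection for an adaptive minipatch method in models with independent features. These guarantees concern procedures that extract a selected set, importance scores or predictions from each subset.

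RaSE screening \citep{tian2023} needs only to compare subsets. It grew out of the RaSE classifier \citep{tian2021} and the aggregation scheme of \cite{cannings2017}. One draws $B_1$ groups of $B_2$ random subspaces of size at most $D$, keeps the best subspace of each group according to some criterion, and ranks the predictors by how often they are kept. The main theorem of \cite{tian2023} states that the top $[\alpha D/c_{2n}]$ predictors contain all signals, where $\alpha>1$ is arbitrary and $c_{2n}$ is bounded away from zero. As far as we know, this remains the best sure screening result for the method. With the recommended $D=[\sqrt n]$, it retains order $\sqrt n$ predictors to cover a fixed number of signals. Its authors verify their condition for rank consistency only when all signals are marginally detectable, and their screening theory allows one iteration.

We improve this theory in four ways, without changing the algorithm. First, the model size drops from order $D$ to order $\log B_2/\log(p/D)$. At the choice $B_2\asymp(p/D)^d$ made by Tian and Feng for signals of detection complexity $d$, the size $[\alpha D/c_{2n}]$ becomes $[\alpha d/c_{2n}]$, which is bounded. Their assumption can also be weakened: the selection probability of a signal may tend to zero, as long as it is of larger order than $D/p$. Second, we establish sure screening for any fixed number of iterations with $B_2\asymp p/D$, whereas the existing one-step theorem requires $B_2\gtrsim p$. Third, we prove rank consistency for every $d$. Finally, we give matching lower bounds for the vanilla algorithm, which determine its worst-case model size outside a few transition regions (Table \ref{tab:phase}).

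Section \ref{sec:rase} reviews the algorithms and explains the idea behind the analysis. Section \ref{sec:theory} states the results, and Section \ref{sec:example} exhibits the threshold for rank consistency in a concrete model. Section \ref{sec:discussion} discusses limitations and open questions. All proofs are in the appendix.

\section{The RaSE Screening Framework}\label{sec:rase}

We observe $n$ independent copies of $(\bm x,y)$, where $\bm x=(x_1,\ldots,x_p)^T$. The signal set $S^*$ is the smallest $S\subseteq\{1,\ldots,p\}$ such that $y$ is conditionally independent of the other predictors given $\bm x_S$, and $p^*=|S^*|\geq1$. A subspace is a nonempty set of at most $D$ features. A criterion $\cri_n$, computed from the data, assigns a real number to each subspace, and smaller values are preferred. We write $[a]$ for the integer part of $a$.

\subsection{Vanilla RaSE screening}

The hierarchical uniform distribution draws a size uniformly from $\{1,\ldots,D\}$ and then a subspace uniformly among those of that size. The vanilla algorithm of \cite{tian2023} has three steps.
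\begin{enumerate}
\item Draw candidates $S_{b_1b_2}$, $1\le b_1\le B_1$, $1\le b_2\le B_2$, from this distribution, independently of each other and of the data.
\item In group $b_1$, let the winner $S_{b_1*}$ be the candidate that minimizes $\cri_n$. Ties go to the smallest $b_2$.
\item Compute $\heta_k=B_1^{-1}\sum_{b_1}\mathbf 1(k\in S_{b_1*})$, and retain the $N$ features with the largest $\heta_k$.
\end{enumerate}
We measure the quality of the ranking by the minimum model size
\[
\mms=\#\Big\{k:\heta_k\ge\min_{j\in S^*}\heta_j\Big\}.
\]
If $\mms\le N$, the top $N$ features contain $S^*$, however ties in the ranking are resolved. Rank consistency means that $\p(\mms=p^*)\to1$.

\subsection{Iterative RaSE screening}

The iterative algorithm runs rounds $t=0,\ldots,T$, of which round $0$ is the vanilla algorithm. Let $\heta^{[t]}_k$ be the proportions from round $t$, and fix $C_0>0$. In round $t+1$, feature $k$ has weight $\heta^{[t]}_k$ if $\heta^{[t]}_k>C_0/\log p$, and weight $C_0/p$ otherwise. The size of a candidate is still uniform on $\{1,\ldots,D\}$. Its features are drawn one at a time without replacement, with probabilities proportional to the weights, as in the proof of Theorem 2 of \cite{tian2023}. We write $\mms^{[T]}$ for the minimum model size of the last round.

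\subsection{Connections with stability selection and Chang's inequality}

The existing bound on the model size rests on the inequality $\sum_k\heta_k\le D$, which allows at most $D/\tau$ proportions to reach a level $\tau$. Stability selection \citep{meinshausen2010} likewise controls frequently selected features through the size of the selected sets. For RaSE, this argument ignores that a winner is chosen from only $B_2$ random candidates. A given set of $r$ features is unlikely to lie in any candidate unless $B_2(D/p)^r\gtrsim1$. So the criterion can control only about $\log B_2/\log(p/D)$ of the features in a winner, and the others are spread thinly.

The underlying principle is not new. Chang's inequality says that a distribution with bounded density relative to the uniform measure on the cube has few strongly biased coordinates \citep{chang2002,impagliazzo2014}. Lemma \ref{lem:count} below is a version for finite ensembles, proved by a union bound of the kind used for random codes and extractors \citep{vadhan2012}. Our contribution is its use in screening and the sharp results that follow.

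\section{Theoretical Analysis}\label{sec:theory}

Limits are taken as $n\to\infty$. The quantities $p,D,B_1,B_2$ and $p^*$ may depend on $n$, and $D\ll p$ throughout. Here $a_n\ll b_n$ means $a_n/b_n\to0$, $a_n\lesssim b_n$ means that $a_n/b_n$ is bounded, and $a_n\asymp b_n$ means $a_n\lesssim b_n\lesssim a_n$. We use $\vee$ and $\wedge$ for maximum and minimum. The symbols $\bp$ and $\be$ refer to the random subspaces with the data held fixed, and $\p$ refers to all randomness. Let $\pi_k$ be the probability that a hierarchical uniform subspace contains a given set of $k$ features. With $(s)_k=s(s-1)\cdots(s-k+1)$,
\begin{equation}\label{eq:pi}
\pi_k=\frac1D\sum_{s=1}^D\frac{(s)_k}{(p)_k}=\frac{D+1}{(k+1)D}\cdot\frac{(D)_k}{(p)_k},\qquad k\ge1.
\end{equation}
As in \cite{tian2023}, there are a nonrandom population criterion $\cri$ and sequences $\epsilon_n\ge0$ and $c_{1n}\to0$ such that the event
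\[
\mathcal A=\Big\{\max_{1\le|S|\le D}|\cri_n(S)-\cri(S)|\le\epsilon_n\Big\}
\]
has probability at least $1-c_{1n}$.

\subsection{Sure screening property}

We begin with a property of the candidates alone. It involves neither the data nor the criterion.

\begin{lemma}\label{lem:count}
Let $U$ be a set of features. Suppose that the candidates are i.i.d.\ and that $\bp(S_{11}\supseteq A)\le\rho^{|A|}$ for all $A\subseteq U$. For integers $r,L\ge1$, put
\[
z=\frac{r+1}{2eL\rho B_2^{1/(r+1)}}.
\]
For any $\xi>0$, the following holds with probability at least $1-p^L2^{B_1}z^{-\xi rB_1}$. For every choice of one winner in each group, and every $V\subseteq U$ with $|V|=L$, we have $\sum_{k\in V}\heta_k<(1+\xi)r$.
\end{lemma}

For $j\in S^*$, let $E_j$ be the event that the first group has a candidate $S'\ni j$ such that $\cri(S)-\cri(S')>2\epsilon_n$ for every candidate $S\not\ni j$ in that group. On $\mathcal A\cap E_j$, the winner contains $j$.

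\begin{assumption}\label{as:weak}
There is a sequence $c_n\gg D/p$ such that $\bp(E_j)\ge c_n$ for all $j\in S^*$.
\end{assumption}

\begin{remark}
A winner picked blindly contains $j$ with probability $\pi_1\asymp D/p$. Assumption \ref{as:weak} asks that each signal beat this rate by a factor that diverges, however slowly.
\end{remark}

\begin{theorem}[Sure screening property]\label{thm:main}
For a constant $\alpha>1$, define
\[
\kappa_n=\frac{\log B_2}{\log(c_np/D)},\qquad N_\alpha=\left[\frac{\alpha\,(D\wedge[\alpha\kappa_n])}{c_n}\right].
\]
Suppose that Assumption \ref{as:weak} holds and that
\begin{equation}\label{eq:B1}
B_1c_n\gg\log(2p^*)+\frac{\log p}{\log(c_np/D)}.
\end{equation}
\begin{enumerate}[(i)]
\item For all large $n$,
\[
\p(\mms\le N_\alpha)\ge1-c_{1n}-e^{-B_1}-p^*\exp\Big\{-\tfrac12B_1c_n(1-\alpha^{-1/2})^2\Big\}\to1.
\]
\item We always have $N_\alpha\ll p$. If $c_n\gtrsim1$, then $N_\alpha\lesssim D\wedge\{\log B_2/\log(p/D)\}$.
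\end{enumerate}
\end{theorem}

To compare this with Theorem 1 of \cite{tian2023}, we recall their conditions. For each $j\in S^*$, choose a subspace $\bar S_j\ni j$ and put $p_j=\pi_{|\bar S_j|}$. Let $S^{(j)}$ and $S^{(-j)}$ be hierarchical uniform subspaces conditioned to contain, and not to contain, $\bar S_j$. Define\footnote{\cite{tian2023} write a strict inequality in $\delta_j$. Their proof uses the weak one, which is needed to exclude ties.}
\begin{gather*}
\delta_j(S)=\bp\{\cri(S)-\cri(S^{(j)})\le2\epsilon_n\},\qquad
\Delta=\max_{j\in S^*}\be\big\{\delta_j(S^{(-j)})^{B_2p_j/2}\big\},\\
c_{2n}=(1-c_{1n})(1-\Delta)^{B_2}\Big(1-\exp\Big\{-\tfrac3{28}B_2\min_{j\in S^*}p_j\Big\}\Big).
\end{gather*}
Their Assumption 1 is
\begin{equation}\label{eq:TF}
B_2\min_{j\in S^*}p_j\gtrsim1,\qquad B_2\Delta\lesssim1.
\end{equation}
They verify it for $B_2\asymp(p/D)^d$ under the following condition, which is their Assumption 2.

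\begin{assumption}[Detection in complexity $d$]\label{as:detect}
There is a fixed integer $d\le D$ with the following property. For each $j\in S^*$, there are a set $\bar S_j\ni j$ of size $d$ and a set $S_j^0$ such that $\cri(S)-\cri(S')>2\epsilon_n$ for all subspaces $S,S'$ with $|S\cap(S^*\cup S_j^0)|<d$ and $S'\supseteq\bar S_j$.
\end{assumption}

The set $S_j^0$ consists of noise features that are allowed to act like signals. Under Assumption \ref{as:detect}, we write
\[
m=\max_{j\in S^*}|S^*\cup S_j^0|,\qquad M=\binom{m-1}{d},\qquad\lambda_n=B_2\pi_d.
\]
Taking $S=S'=\bar S_j$ shows that $m\ge d$. The quantity $\lambda_n\asymp B_2(D/p)^d$ is the expected number of candidates in a group that cover a given $d$-set.

\begin{proposition}\label{prop:c}
\begin{enumerate}[(i)]
\item We have $\min_{j\in S^*}\bp(E_j)\ge c_{2n}$. Hence \eqref{eq:TF} implies Assumption \ref{as:weak} with $c_n=c_{2n}\gtrsim1$.
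\item Under Assumption \ref{as:detect}, if $M\pi_d<1$, then $\min_{j\in S^*}\bp(E_j)\ge(1-M\pi_d)^{B_2}(1-e^{-\lambda_n})$.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rmk:compare}
Assume \eqref{eq:TF}, and let $D\le p^{1-\gamma}$ for some $\gamma>0$, as is the case when $D=[\sqrt n]$ and $p\ge n$. Then \eqref{eq:B1} reduces to $B_1\gg\log(2p^*)$, the requirement of \cite{tian2023}. Their model size is $[\alpha D/c_{2n}]\asymp D$. Ours is never larger, and it is bounded whenever $B_2$ is polynomial in $p$. If $B_2\asymp(p/D)^d$, then $\kappa_n\to d$. Applying Theorem \ref{thm:main} with a constant close to one gives
\[
\p\big(\mms\le[\alpha d/c_{2n}]\big)\to1\quad\text{for every }\alpha>1.
\]
The additive term $c_{1n}$ is absent from their probability bound, but it is needed there too. The winners are independent only given the data, and nothing is assumed about $\cri_n$ outside $\mathcal A$.
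\end{remark}

\begin{remark}
The number of signals, which is fixed in \cite{tian2023}, may now grow polynomially. Suppose that Assumption \ref{as:detect} holds with $D\le p^{1-\gamma}$ and $M\le(p/D)^{1-\beta}$ for some $\beta,\gamma>0$, and choose $\lambda_n\asymp1/(M+1)$. Then $c_n\asymp1/(M+1)$ and $\kappa_n\lesssim1$. A total of $B_1B_2\gg(p/D)^d\log(2p^*)$ candidates therefore gives a model size of order $M+1$. For $d=1$ this is order $m$.
\end{remark}

Lemma \ref{lem:count} also helps with the iterative algorithm. It shows that few features receive a large weight, so those that do are present together in most candidates of the next round. We use the following stepwise condition. For $T=1$, it is Assumption 5 of \cite{tian2023}.

\begin{assumption}\label{as:iter}
The integers $T$ and $p^*$ are fixed, and $S^*$ is partitioned into $S^*_{[0]},\ldots,S^*_{[T]}$. For each $t$ and each $j\in S^*_{[t]}$, we have $\cri(S)-\cri(S')>2\epsilon_n$ for all subspaces $S,S'$ with
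\[
j\in S'\setminus S\quad\text{and}\quad|S'\cap S^*|>|S\cap S^*|\vee\sum_{u<t}|S^*_{[u]}|.
\]
\end{assumption}

\begin{theorem}[Sure screening property for iterative RaSE]\label{thm:iter}
Suppose that Assumption \ref{as:iter} holds and that $(\log p)^2\ll D\le p^{1-\gamma}$ for some $\gamma>0$. If $B_1\gg\log p$ and $B_2\asymp p/D$, then
\[
\p\big\{\mms^{[T]}\le2(T+1)C_0^{-1}\log p\big\}\to1.
\]
\end{theorem}

For $T=1$, Theorem 2 and Proposition 3 of \cite{tian2023} give a model size of order $D$. In the second round, they use a value of $B_2$ whose order lies between $p$ and $D^{|S^*_{[0]}|}(\log p)^{|S^*_{[1]}|-1}p$. They leave $T>1$ open for screening, although \cite{tian2021} treat several iterations for the RaSE classifier. Theorem \ref{thm:iter} adds logarithmic lower bounds on $B_1$ and $D$. In return, it reduces both the model size and the total number of candidates, and it covers the order $B_2\asymp p/D$ used in their experiments.

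\subsection{Rank consistency}

When $\lambda_n$ is bounded away from zero, we can count precisely the noise features that may overtake a signal. For integers $L\ge0$ and $0<\lambda<\infty$, define
\[
\psi_d(L,\lambda)=L\wedge\Big(d-e^{-\lambda\binom Ld}\Big),\qquad
L_d(\lambda)=\max\big\{L\ge0:\psi_d(L,\lambda)\ge L(e^\lambda-1)\big\},
\]
and put $L_d(\infty)=0$. We have $L_1(\lambda)=0$, because $1-e^{-\lambda L}<L(e^\lambda-1)$ for $L\ge1$. For $d\ge2$ we have $\psi_d(L,\lambda)\le L$, with equality at $L=1$. Hence in this case $L_d(\lambda)=0$ if and only if $\lambda>\log2$.

\begin{theorem}[Exact model size and rank consistency]\label{thm:rank}
Suppose that Assumption \ref{as:detect} holds and that $\lambda_n\to\lambda\in(0,\infty]$. Suppose also that, for some constants $\beta,\gamma\in(0,1)$,
\[
D\le p^{1-\gamma},\qquad\lambda_ne^{M\lambda_n}\le(p/D)^{1-\beta},\qquad B_1e^{-M\lambda_n}\gg\log(2p^*).
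\]
Then, for some constant $C$ and all large $n$,
\[
\p\{\mms\le m+L_d(\lambda)\}\ge1-c_{1n}-Cp^*\exp\big(-B_1e^{-M\lambda_n}/C\big)\to1.
\]
In particular, if all $S_j^0$ are empty, and either $d=1$ or $\lambda>\log2$, then
\[
\p\Big(\min_{j\in S^*}\heta_j>\max_{k\notin S^*}\heta_k\Big)\to1.
\]
\end{theorem}

\begin{remark}
\cite{tian2023} deduce rank consistency from Assumption \ref{as:detect} only for $d=1$, with $B_1\gg\log p$ and with $B_2D/p$ in an unspecified interval. Theorem \ref{thm:rank} covers every $d$, and its range of $B_2$ is explicit. When $m$ and $\lambda_n$ are bounded, $B_1$ may diverge arbitrarily slowly, however large $p$ is.
\end{remark}

\subsection{Optimality}

The next result shows that the model sizes in Theorems \ref{thm:main} and \ref{thm:rank} cannot be reduced under Assumption \ref{as:detect}.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $m\ge d\ge2$, let $d<D\ll p$, and let $S^*=\{1,\ldots,m\}$. In each case below, there is a criterion that satisfies Assumption \ref{as:detect}, with all $S_j^0$ empty and $c_{1n}=0$, and for which the stated conclusion holds.
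\begin{enumerate}[(i)]
\item Let $D/p\ll\lambda_n\ll1$, $B_1\lambda_n\to\infty$ and $\alpha>1$. Let $c_n$ be the bound in Proposition \ref{prop:c}(ii), and define $\kappa_n$ as in Theorem \ref{thm:main}. Then
\[
\p\left\{\mms\ge\frac{d\vee(D\wedge[\kappa_n/\alpha])}{\alpha c_n}\right\}\to1.
\]
\item Let $\lambda_n\to\lambda\in(0,\infty)$ and $B_1\to\infty$, where $\lambda$ lies outside a countable set that depends only on $d$. Then $\p\{\mms\ge m+L_d(\lambda)\}\to1$.
\item Let $B_2\ge2$, and suppose that $\lambda_n\ll D/p$ or $e^{-M\lambda_n}\ll D/p$. Then $\mms/p\to1$ in probability, for every choice of $B_1$.
\end{enumerate}
\end{theorem}

By part (i), Theorem \ref{thm:main} fails for every $\alpha<1$. Part (iii) shows that the rate $D/p$ in Assumption \ref{as:weak} is also sharp. If both $\lambda_n$ and $e^{-M\lambda_n}$ are of larger order than $D/p$, then Proposition \ref{prop:c}(ii) and Theorem \ref{thm:main} give $\mms\ll p$. If either is of smaller order, screening can fail completely. Table \ref{tab:phase} collects the results. Its second row uses $\kappa_n\to(d-\theta)/(1-\theta)$, and its fourth row applies Theorem \ref{thm:rank} along subsequences.

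\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l}
\hline
Range of $\lambda_n=B_2\pi_d$ & Worst-case $\mms$\\
\hline
$\lambda_n\ll D/p$ & $(1-o(1))\,p$\\
$\lambda_n=(D/p)^{\theta+o(1)}\to0$, $0\le\theta<1$ & $(1+o(1))\big(D\wedge\big[\frac{d-\theta}{1-\theta}\big]\big)/\lambda_n$\\
$\lambda_n\to\lambda\in(0,\log2)$ & $m+L_d(\lambda)$\\
$\log2+\beta\le\lambda_n\le(1-\beta)M^{-1}\log(p/D)$ & $m$\\
$M\lambda_n-\log(p/D)\to\infty$ & $(1-o(1))\,p$\\
\hline
\end{tabular}
\caption{Worst-case model size of vanilla RaSE under Assumption \ref{as:detect}. Here $m>d\ge2$ and $\beta,\gamma>0$ are fixed, $d<D\le p^{1-\gamma}$, $B_2\ge2$, and $B_1$ is as in the theorems. Countably many values of $\theta>0$ and of $\lambda$ are excluded. The analysis of \cite{tian2023} gives the bound $O(D)$ when $\lambda_n\asymp1$.}
\label{tab:phase}
\end{table}

\section{An Illustrative Example}\label{sec:example}

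The criteria in Theorem \ref{thm:lower} are built to be extremal. The threshold $\log2$ also occurs for a natural criterion computed from data.

\begin{example}[An interaction and a weak proxy]
Fix $d\ge2$, and let $\log p\ll n$ and $d\le D\le p^{1-\gamma}$. The $x_k$ with $k\ne d+1$ are independent uniform signs, and $y=x_1\cdots x_d$. The proxy is $x_{d+1}=yw$, where $w$ is an independent sign with mean $1/2$. Thus $S^*=\{1,\ldots,d\}$. The criterion is
\[
\cri_n(S)=-\max_{A\subseteq S,\ 1\le|A|\le d}\Big|\frac1n\sum_{i=1}^ny_i\prod_{k\in A}x_{ik}\Big|.
\]
\end{example}

The average indexed by $A$ has mean $1$ if $A=S^*$, mean $1/2$ if $A=\{d+1\}$, and mean $0$ otherwise. By Hoeffding's inequality, all the averages are within $1/5$ of their means with probability at least $1-2p^de^{-n/50}\to1$. So Assumption \ref{as:detect} holds with $\epsilon_n=1/5$ and $m=d$. On this event, the supersets of $S^*$ tie for first place, and the remaining subspaces that contain the proxy tie for second place.

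Let $\lambda_n\to\lambda\in(0,\infty)$ and $B_1\to\infty$. Since $B_2\pi_1\to\infty$, a group contains the proxy with probability tending to one. The winner is therefore a random subspace of the first type with limiting probability $1-e^{-\lambda}$, and of the second type with limiting probability $e^{-\lambda}$. In either case, it contains any further given feature with probability $O(D/p)$. Hence, in probability,
\[
\heta_j\to1-e^{-\lambda}\quad(j\in S^*),\qquad\heta_{d+1}\to e^{-\lambda}.
\]
For $\lambda<\log2$, the proxy outranks every signal. For $\lambda>\log2$, Theorem \ref{thm:rank} shows that the top $d$ features are exactly the signals.

\section{Discussion}\label{sec:discussion}

We have shown that the model size needed by RaSE screening is governed by the logarithm of the number of candidates. It stays bounded in the regime for which the method was designed, even as the subspace size $D$ grows. Under detection in complexity $d$, a suitable $B_2$ reduces it to $m$, while too small or too large a value can make the ranking useless.

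Several questions remain. We have not determined the worst case in the transition regions $\lambda_n\asymp D/p$ and $M\lambda_n=(1+o(1))\log(p/D)$, or at the exceptional values in Table \ref{tab:phase}. The lower bounds concern the whole class of criteria allowed by Assumption \ref{as:detect}, and a particular criterion such as BIC may do better. For iterative RaSE we have no lower bound, and we do not know whether the condition $D\gg(\log p)^2$ is needed. Finally, the good range of $B_2$ depends on $d$ and $m$, so a data-driven choice would be useful.

\begin{thebibliography}{99}
\bibitem[Cannings and Samworth(2017)]{cannings2017} Cannings, T. I. and Samworth, R. J. (2017). Random-projection ensemble classification. \emph{J. R. Stat. Soc. B}, 79, 959--1035.
\bibitem[Chang(2002)]{chang2002} Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. \emph{Duke Math. J.}, 113, 399--419.
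\bibitem[Fan and Lv(2008)]{fan2008} Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B}, 70, 849--911.
\bibitem[Fan et al.(2009)]{fan2009} Fan, J., Samworth, R. and Wu, Y. (2009). Ultrahigh dimensional feature selection: beyond the linear model. \emph{J. Mach. Learn. Res.}, 10, 2013--2038.
\bibitem[Ho(1998)]{ho1998} Ho, T. K. (1998). The random subspace method for constructing decision forests. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 20, 832--844.
\bibitem[Impagliazzo et al.(2014)]{impagliazzo2014} Impagliazzo, R., Moore, C. and Russell, A. (2014). An entropic proof of Chang's inequality. \emph{SIAM J. Discrete Math.}, 28, 173--176.
\bibitem[Li et al.(2012)]{li2012} Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. \emph{J. Amer. Statist. Assoc.}, 107, 1129--1139.
\bibitem[Liu and Zheng(2026)]{liu2026} Liu, X. and Zheng, L. (2026). Model-agnostic feature selection via LOCO-guided adaptive minipatch sampling. arXiv:2609.24126.
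\bibitem[Meinshausen and B\"uhlmann(2010)]{meinshausen2010} Meinshausen, N. and B\"uhlmann, P. (2010). Stability selection. \emph{J. R. Stat. Soc. B}, 72, 417--473.
\bibitem[Staerk et al.(2021)]{staerk2021} Staerk, C., Kateri, M. and Ntzoufras, I. (2021). High-dimensional variable selection via low-dimensional adaptive learning. \emph{Electron. J. Stat.}, 15, 830--879.
\bibitem[Sutera et al.(2018)]{sutera2018} Sutera, A., Ch\^atel, C., Louppe, G., Wehenkel, L. and Geurts, P. (2018). Random subspace with trees for feature selection under memory constraints. In \emph{AISTATS}. arXiv:1709.01177.
\bibitem[Tian and Feng(2021)]{tian2021} Tian, Y. and Feng, Y. (2021). RaSE: Random subspace ensemble classification. \emph{J. Mach. Learn. Res.}, 22(45), 1--93.
\bibitem[Tian and Feng(2023)]{tian2023} Tian, Y. and Feng, Y. (2023). RaSE: A variable screening framework via random subspace ensembles. \emph{J. Amer. Statist. Assoc.}, 118, 457--468. arXiv:2102.03892.
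\bibitem[Vadhan(2012)]{vadhan2012} Vadhan, S. P. (2012). Pseudorandomness. \emph{Found. Trends Theor. Comput. Sci.}, 7, 1--336.
\bibitem[Yao and Allen(2020)]{yao2020} Yao, T. and Allen, G. I. (2020). Feature selection for huge data via minipatch learning. arXiv:2010.08529.
\end{thebibliography}

\appendix
\section{Proofs}

Throughout, $q=D/p\to0$, the letter $C$ denotes a constant that may change from line to line, and inequalities are asserted for large $n$. We write $S$ for a generic candidate and put $\eta_k=\bp(k\in S_{1*})$. Given the data, $B_1\heta_k$ is binomial with parameters $B_1$ and $\eta_k$. We use three elementary facts.

First, \eqref{eq:pi} gives $\pi_{k+1}\le q\pi_k$ and $\pi_k\le q^k$, and $\pi_k\asymp q^k$ for fixed $k\le D$. By a union bound, a hierarchical uniform $S$ satisfies
\begin{equation}\label{eq:exact}
\bp(S\cap W=A)\ge\pi_{|A|}(1-|W|q)\qquad\text{for }\emptyset\ne A\subseteq W.
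\end{equation}
Second, let $\mathcal F_0$ and $\mathcal F_1$ be disjoint families of subspaces with probabilities $g_0$ and $g_1$. The probability that a group has no candidate in $\mathcal F_0$ and at least one in $\mathcal F_1$ is
\begin{equation}\label{eq:two}
(1-g_0)^{B_2}-(1-g_0-g_1)^{B_2}\ge(1-g_0)^{B_2}(1-e^{-B_2g_1}),
\end{equation}
since $1-g_0-g_1\le(1-g_0)e^{-g_1}$. Third, a binomial variable $X$ with mean $\mu$ obeys the Chernoff bounds
\begin{equation}\label{eq:chernoff}
\bp\{X\le(1-u)\mu\}\le e^{-u^2\mu/2}\quad(0<u<1),\qquad
\bp(X\ge t)\le(xe^{1-x})^t\quad(x=\mu/t\le1).
\end{equation}

\subsection{Proof of Lemma \ref{lem:count}}
The claim is trivial if $z\le1$, so let $z>1$. Fix $V$ and put $Y_{b_1}=\max_{b_2}|S_{b_1b_2}\cap V|$. For every integer $s\ge r+1$,
\[
\bp(Y_1\ge s)\le B_2\binom Ls\rho^s\le\Big(\frac{B_2^{1/(r+1)}eL\rho}{r+1}\Big)^s=(2z)^{-s}.
\]
Hence $\be z^{(Y_1-r)_+}\le1+\sum_{i\ge1}z^i(2z)^{-i}=2$. The $Y_{b_1}$ are independent, so Markov's inequality gives
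\[
\bp\Big\{\sum_{b_1}Y_{b_1}\ge(1+\xi)rB_1\Big\}\le\bp\Big\{\sum_{b_1}(Y_{b_1}-r)_+\ge\xi rB_1\Big\}\le2^{B_1}z^{-\xi rB_1}.
\]
For any choice of winners, $\sum_{k\in V}\heta_k\le B_1^{-1}\sum_{b_1}Y_{b_1}$. A union bound over the at most $p^L$ sets $V$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Put $\Lambda=c_n/q\to\infty$, so that $B_2=\Lambda^{\kappa_n}$. The event $E_j$ requires a candidate that contains $j$, so $c_n\le B_2q$ and $\kappa_n\ge1$. Let $\tau=c_n/\sqrt\alpha$ and $H=\{k:\heta_k\ge\tau\}$. For data in $\mathcal A$, every signal has $\eta_j\ge c_n$. By \eqref{eq:chernoff},
\begin{equation}\label{eq:signals}
\p(S^*\not\subseteq H)\le c_{1n}+p^*\exp\big\{-\tfrac12B_1c_n(1-\alpha^{-1/2})^2\big\}.
\end{equation}
If $S^*\subseteq H$, then $\mms\le|H|$. Since $\sum_k\heta_k\le D$, we always have $|H|\le D/\tau\le\alpha D/c_n$.

Apply Lemma \ref{lem:count} to the set of all features, with
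\[
\rho=q,\qquad r=[\alpha\kappa_n]\ge1,\qquad L=[\alpha r/c_n]+1,\qquad\xi=\sqrt\alpha-1.
\]
Any $L$ members of $H$ would have proportions summing to at least $L\tau>(1+\xi)r$. So on the event of the lemma, $|H|\le[\alpha r/c_n]$, and therefore $|H|\le N_\alpha$.

It remains to bound the failure probability in the lemma. We have $B_2^{1/(r+1)}\le\Lambda^{1/\alpha}$ and $L\le\alpha(r+1)/c_n\le2\alpha r/c_n$. Thus $z\ge\Lambda^{1-1/\alpha}/(2e\alpha)\ge\Lambda^{(1-1/\alpha)/2}$, and
\[
\log\big(p^L2^{B_1}z^{-\xi rB_1}\big)\le rB_1\log\Lambda\left\{\frac{2\alpha\log p}{B_1c_n\log\Lambda}+\frac{\log2}{\log\Lambda}-\frac{\xi(1-1/\alpha)}2\right\}.
\]
The first two terms in braces tend to zero, by \eqref{eq:B1} and because $\Lambda\to\infty$. So the right side is at most $-B_1$. Together with \eqref{eq:signals}, this proves the inequality in (i), and the convergence follows from \eqref{eq:B1}.

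For (ii), note that $N_\alpha\le\alpha D/c_n\ll p$. If $c_n\gtrsim1$, then $\log\Lambda=(1+o(1))\log(p/D)$, which gives the second claim. \qed

\subsection{Proof of Proposition \ref{prop:c}}
(i) Fix $j\in S^*$. Condition on which candidates in the first group contain $\bar S_j$, and suppose that their number $k$ is at least $B_2p_j/2$. These candidates are copies of $S^{(j)}$, the others are copies of $S^{(-j)}$, and all are independent. Let $Z$ be the least value of $\cri$ among the $k$ copies of $S^{(j)}$, and let $F(u)=\bp\{\cri(S^{(-j)})>u+2\epsilon_n\}$. A candidate without $j$ does not contain $\bar S_j$. By Jensen's inequality, the conditional probability of $E_j$ is therefore at least
\[
\be\{F(Z)^{B_2}\}\ge\{\be F(Z)\}^{B_2}=\big(1-\be\{\delta_j(S^{(-j)})^k\}\big)^{B_2}\ge(1-\Delta)^{B_2}.
\]
This step is the argument of \cite{tian2023}. By \eqref{eq:chernoff}, we have $k\ge B_2p_j/2$ with probability at least $1-e^{-B_2p_j/8}$. Since $1/8>3/28$, it follows that $\bp(E_j)\ge c_{2n}$. Under \eqref{eq:TF}, we have $B_2\gtrsim1/q\to\infty$ and $\Delta\le C/B_2$, so $c_{2n}\gtrsim1$.

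(ii) Apply \eqref{eq:two} with $\mathcal F_0=\{S:j\notin S,\ |S\cap(S^*\cup S_j^0)|\ge d\}$ and $\mathcal F_1=\{S:S\supseteq\bar S_j\}$. Here $g_0\le M\pi_d$ and $g_1=\pi_d$. By Assumption \ref{as:detect}, the event in \eqref{eq:two} implies $E_j$. \qed

\subsection{Proof of Theorem \ref{thm:iter}}
Fix data in $\mathcal A$. All the estimates below are uniform over such data. Let $H_t=\{k:\heta^{[t]}_k>C_0/\log p\}$ and $H_{-1}=\emptyset$. We show by induction on $t\le T$ that, with probability tending to one,
\begin{equation}\label{eq:induct}
H_t\supseteq\bigcup_{u\le t}S^*_{[u]}\qquad\text{and}\qquad|H_t|\le2(t+1)C_0^{-1}\log p.
\end{equation}
This suffices, because $S^*\subseteq H_T$ implies $\mms^{[T]}\le|H_T|$.

The case $t=-1$ is trivial. Condition on the rounds before $t$, and suppose that \eqref{eq:induct} holds for $t-1$. Write $H=H_{t-1}$, and let $U$ be its complement. All features in $U$ have the same weight, so the law of a candidate is invariant under permutations of $U$. Since $|U|\ge p/2$,
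\begin{equation}\label{eq:spread}
\bp(S\supseteq A)\le(D/|U|)^{|A|}\le(2q)^{|A|}\qquad\text{for }A\subseteq U.
\end{equation}

Apply Lemma \ref{lem:count} with $\rho=2q$, $r=\xi=1$ and $L=[2C_0^{-1}\log p]+1$. Then $z\asymp q^{-1/2}/\log p$, so $z\ge p^{\gamma/3}$. The failure probability is at most $p^L2^{B_1}p^{-\gamma B_1/3}$, which tends to zero because $B_1\gg L$. Any $L$ members of $H_t\cap U$ would have proportions summing to more than $2$. Hence $|H_t|\le|H|+L-1$ with probability tending to one, which is the second claim in \eqref{eq:induct}.

For the first claim, put $G=H\cap S^*$. The total weight is at most $|H|+C_0\lesssim\log p$. A member of $G$ that has not yet been drawn is therefore drawn next with probability at least $1/\{C(\log p)^2\}$. Since $D\gg(\log p)^2$,
\[
\bp(S\supseteq G,\ |S|\ge D/2)\ge\tfrac12-p^*\exp\{-D/(2C(\log p)^2)\}\ge\tfrac13.
\]
On this event, $|S\cap U|\ge D/2-|H|\ge D/4$. Invariance under permutations of $U$ now gives $\bp(S\supseteq G\cup\{j\})\ge q/12$ for every $j\in U$. The same bound clearly holds for $j\in G$.

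Fix $j\in S^*_{[u]}$ with $u\le t$. Let $\mathcal F_1=\{S:S\supseteq G\cup\{j\}\}$, and let $\mathcal F_0$ consist of the subspaces that omit $j$ and meet $S^*\cap U$. By \eqref{eq:spread}, $\mathcal F_0$ has probability at most $2p^*q$. Suppose that a group has a candidate $S'\in\mathcal F_1$ and none in $\mathcal F_0$. Each of its candidates $S\not\ni j$ has $S\cap S^*\subseteq G\setminus\{j\}$, so $|S'\cap S^*|>|S\cap S^*|$. By the induction hypothesis, $S'$ also contains $j$ and all of $S^*_{[0]},\ldots,S^*_{[u-1]}$. Assumption \ref{as:iter} then forces the winner to contain $j$. By \eqref{eq:two}, this happens with probability at least
\[
(1-2p^*q)^{B_2}(1-e^{-B_2q/12})\gtrsim1.
\]
Since $B_1\to\infty$ and $C_0/\log p\to0$, \eqref{eq:chernoff} shows that all such $j$ belong to $H_t$ with probability tending to one. \qed

\subsection{Proof of Theorem \ref{thm:rank}}
Fix data in $\mathcal A$ and a signal $j$, and put $R=S^*\cup S_j^0$. All constants and $o(1)$ terms below are uniform in the data and in $j$. As $\lambda_n\gtrsim1$, the hypotheses give $M\lambda_n\lesssim\log p$ and $\binom md\le(d+1)(M\vee1)\lesssim\log p$.

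\medskip\noindent\emph{Step 1: a common scale for the signal and the noise.}
Let $\mathcal G$ be the family of subspaces whose value of $\cri_n$ is strictly below that of every subspace with fewer than $d$ features in $R$. If a group has a candidate in $\mathcal G$, then its winner is in $\mathcal G$. By Assumption \ref{as:detect},
\[
\{S:S\supseteq\bar S_j\}\subseteq\mathcal G\subseteq\{S:|S\cap R|\ge d\}.
\]
Put $g_0=\bp(S\in\mathcal G,j\notin S)$, $g_1=\bp(S\in\mathcal G,j\in S)$, $g=g_0+g_1$ and $v=(1-g_0)^{B_2}$. Then $g_0\le M\pi_d$, $g_1\ge\pi_d$ and $g\le\binom md\pi_d\to0$. Since $M^2\lambda_n\pi_d\lesssim q(\log p)^2\to0$,
\begin{equation}\label{eq:v}
v\ge\exp\{-M\lambda_n/(1-M\pi_d)\}\ge\tfrac12e^{-M\lambda_n}.
\end{equation}
By \eqref{eq:two},
\begin{equation}\label{eq:etaj}
\eta_j\ge v(1-e^{-\lambda_n}),\qquad\bp(S_{1*}\notin\mathcal G)=(1-g)^{B_2}\le ve^{-\lambda_n}.
\end{equation}
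Let $\zeta=\beta\gamma/2$. For $k\notin R$, a union bound and \eqref{eq:v} give
\[
\bp(k\in S_{1*},\ S_{1*}\in\mathcal G)\le B_2\binom md\pi_{d+1}\le\lambda_n\binom mdq\le Cvq^\beta\log p\le vp^{-\zeta}.
\]

Order the values $\eta_k$, $k\notin R$, as $\eta_{(1)}\ge\eta_{(2)}\ge\cdots$. Let $V$ consist of the first $L$ of these features, and put $Y_L=\max_{b_2}|S_{1b_2}\cap V|$. Write $\bp'$ and $\be'$ for conditioning on the event that the first group has no candidate in $\mathcal G$. Averaging over $k\in V$ yields
\begin{equation}\label{eq:order}
\eta_{(L)}/v\le e^{-\lambda_n}\be'Y_L/L+p^{-\zeta}.
\end{equation}
Under $\bp'$ the candidates are still i.i.d., and $\bp'(|S\cap V|\ge s)\le\binom Ls\pi_s/(1-g)$.

\medskip\noindent\emph{Step 2: at most $L_d(\lambda)$ features outside $R$ can compete with $j$.}
Take $L=L_d(\lambda)+1$, and first let $\lambda<\infty$. Then $\bp'(Y_L\ge d+1)\le CB_2\pi_{d+1}\le C\lambda_nq\to0$, and
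\[
\bp'(Y_L\ge d)\le1-\Big\{1-\binom Ld\frac{\pi_d}{1-g}\Big\}^{B_2}\to1-e^{-\lambda\binom Ld}.
\]
Since also $Y_L\le L$, we get $\be'Y_L\le\psi_d(L,\lambda)+o(1)$. By the definition of $L_d(\lambda)$, we have $e^{-\lambda}\psi_d(L,\lambda)/L<1-e^{-\lambda}$. If $\lambda=\infty$, the right side of \eqref{eq:order} tends to zero. In both cases, \eqref{eq:etaj} and \eqref{eq:order} provide constants $0<a_1<a_2<a_3$ such that
\begin{equation}\label{eq:gap}
\eta_j\ge a_3v,\qquad\eta_{(L)}\le a_1v\quad\text{for all }L>L_d(\lambda).
\end{equation}

\medskip\noindent\emph{Step 3: a summability bound.}
We have $B_2=\lambda_n/\pi_d\le q^{-d-1}$. For $L\le q^{-1/2}$, it follows that $\bp'(Y_L\ge s)\le2q^{s/2-d-1}$. Summing over $s>2d+2$ gives $\be'Y_L\le2d+3$. Use \eqref{eq:order} for these $L$, and use monotonicity and $q^{1/2}\le p^{-\zeta}$ for larger $L$. This gives $\eta_{(L)}/v\le C(L^{-1}+p^{-\zeta})$ for every $L$. With $K=1/\zeta>2$, we obtain
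\begin{equation}\label{eq:sum}
\sum_L(\eta_{(L)}/v)^K\le C.
\end{equation}

\medskip\noindent\emph{Step 4: passing to the finite ensemble.}
Put $t=a_2vB_1\to\infty$ and $\varrho=(a_1/a_2)e^{1-a_1/a_2}<1$. For $L>L_d(\lambda)$, let $x_L=\eta_{(L)}/(a_2v)\le a_1/a_2$. The function $xe^{1-x}$ increases on $[0,1]$. By \eqref{eq:chernoff}, the corresponding feature has a proportion of at least $a_2v$ with probability at most
\[
(x_Le^{1-x_L})^t\le(ex_L)^K\varrho^{t-K}.
\]
By \eqref{eq:sum}, these bounds sum to at most $C\varrho^t$. By \eqref{eq:gap} and \eqref{eq:chernoff}, we also have $\bp(\heta_j\le a_2v)\le e^{-t/C}$. Thus, with probability at least $1-Ce^{-t/C}$,
\[
\#\{k:\heta_k\ge\heta_j\}\le|R|+L_d(\lambda)\le m+L_d(\lambda).
\]
The maximum of the left side over $j\in S^*$ is $\mms$. A union bound over $j$, together with \eqref{eq:v} and $\p(\mathcal A^c)\le c_{1n}$, proves the first assertion. In the setting of the second assertion, $m=p^*$ and $L_d(\lambda)=0$. \qed

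\subsection{Proof of Theorem \ref{thm:lower}}
Let $V$ be a set of $L$ noise features, with $L$ to be chosen. Take $\epsilon_n=0$ and
\[
\cri_n(S)=\cri(S)=\begin{cases}
0,&1\notin S,\ |S\cap S^*|\ge d,\\
1,&S\supseteq\{1,\ldots,d\},\\
D+2-|S\cap V|,&1\notin S,\ |S\cap S^*|<d,\\
D+3,&\text{otherwise}.
\end{cases}
\]
Put $\bar S_j=\{1,\ldots,d\}$ for $j\le d$, and $\bar S_j=\{2,\ldots,d,j\}$ for $d<j\le m$. Supersets of $\bar S_j$ have value at most $1$, and subspaces with fewer than $d$ signals have value at least $2$. So Assumption \ref{as:detect} holds.

Let $g_0=\bp\{\cri(S)=0\}$. By \eqref{eq:exact}, $M\pi_d(1-mq)\le g_0\le M\pi_d$. The winner contains feature $1$ only if its value is $1$, or if every candidate contains feature $1$. Hence
\begin{equation}\label{eq:eta1}
\eta_1\le(1-g_0)^{B_2}-(1-g_0-\pi_d)^{B_2}+q^{B_2}\le\lambda_n+q^{B_2}.
\end{equation}
Let $\mathcal B$ be the event that no candidate in the first group has value $0$ or $1$. Call $S$ an $r$-decoy if $S\cap S^*=\emptyset$ and $|S\cap V|=r$. On $\mathcal B$, the presence of an $r$-decoy in the group forces $|S_{1*}\cap V|\ge r$. By symmetry,
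\begin{equation}\label{eq:sym}
\eta_k=\be|S_{1*}\cap V|/L\qquad\text{for }k\in V.
\end{equation}

\medskip\noindent(i) Here $c_n/\lambda_n\to1$, $\Lambda=c_n/q\to\infty$ and $\bp(\mathcal B)\to1$. Take
\[
r=d\vee(D\wedge[\kappa_n/\alpha]),\qquad L=[r/(\sqrt\alpha\,c_n)].
\]
Then $r\le D$, $r\ll L\ll p$ and $(L+m)q\ll r$. Given $|S|=s\ge r\vee(D/2)$, the probability that $S$ is an $r$-decoy equals
\[
\binom Lr\frac{(s)_r}{(p)_r}\prod_{i=0}^{s-r-1}\frac{p-L-m-i}{p-r-i}\ge\Big(\frac Lr\Big)^r\Big(\frac q{2e}\Big)^re^{-4(L+m)q}.
\]
We used $(s)_r\ge(s/e)^r$, and the fact that each factor in the product is at least $1-2(L+m)/p$. The event $|S|\ge r\vee(D/2)$ has probability at least $1/2$ if $r\le D/2$, and at least $1/D\ge2^{-r}$ otherwise. So a candidate is an $r$-decoy with probability at least $(C\Lambda)^{-r}$.

If $r\le\kappa_n/\alpha$, then $B_2(C\Lambda)^{-r}\ge(\Lambda^{\alpha-1}/C)^r\to\infty$. Otherwise $r=d$, and $B_2(C\Lambda)^{-d}\gtrsim\lambda_n^{1-d}\to\infty$. In both cases, the group contains an $r$-decoy with probability tending to one. By \eqref{eq:sym} and \eqref{eq:eta1},
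\[
\eta_k\ge(\sqrt\alpha-o(1))\lambda_n\quad(k\in V),\qquad\eta_1\le(1+o(1))\lambda_n.
\]
Since $B_1\lambda_n\to\infty$, Chebyshev's inequality gives $\p(\heta_k\le\heta_1)\to0$, uniformly in $k\in V$. By Markov's inequality, the fraction of $V$ ranked above feature $1$ tends to one in probability. As $L=(1+o(1))r/(\sqrt\alpha\,c_n)$, this proves (i).

\medskip\noindent(ii) For each $L\ge1$, the function $\lambda\mapsto\psi_d(L,\lambda)-L(e^\lambda-1)$ is strictly concave, so it has at most two zeros. We exclude all these zeros and take $L=L_d(\lambda)$. The claim is trivial if $L=0$, so assume $L\ge1$. Then $\psi_d(L,\lambda)>L(e^\lambda-1)$.

We have $\bp(\mathcal B)\to e^{-(M+1)\lambda}$. Given $\mathcal B$, the candidates are i.i.d., and by \eqref{eq:exact} each is an $r$-decoy with probability at least $(1-o(1))\binom Lr\pi_r$. For $1\le r\le L\wedge(d-1)$, we have $B_2\pi_r\ge\lambda_n/q\to\infty$, so an $r$-decoy is present with conditional probability tending to one. A $d$-decoy is present with conditional probability at least $1-e^{-\lambda\binom Ld}-o(1)$. Hence $\be(|S_{1*}\cap V|\mid\mathcal B)\ge\psi_d(L,\lambda)-o(1)$. By \eqref{eq:sym} and \eqref{eq:eta1}, every $k\in V$ satisfies
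\[
\liminf\eta_k\ge e^{-(M+1)\lambda}\psi_d(L,\lambda)/L>e^{-M\lambda}(1-e^{-\lambda})\ge\limsup\eta_1.
\]
As $B_1\to\infty$, all of $V$ is ranked above feature $1$ with probability tending to one. In that case $\mms\ge m+L$.

\medskip\noindent(iii) Take $V=\emptyset$. We first show that $\eta_1\ll q$, and that $\eta_k\gtrsim q$ uniformly in $k\notin S^*$. Because ties are broken by index, a winner with value $\ell$ is distributed as $S$ given $\cri(S)=\ell$.

Suppose that $\lambda_n\ll q$. Then $\eta_1\le\lambda_n+q^2\ll q$ by \eqref{eq:eta1}. The winner has value $D+2$ with probability tending to one. By \eqref{eq:exact},
\[
\bp\{k\in S\mid\cri(S)=D+2\}\ge\bp(k\in S,\ S\cap S^*=\emptyset)\gtrsim q.
\]

Suppose instead that $e^{-M\lambda_n}\ll q$, so that $m>d$. Since $q^{-mq}\to1$,
\[
\eta_1\le(1-g_0)^{B_2}\le(e^{-M\lambda_n})^{1-mq}\ll q.
\]
The winner has value $0$ with probability tending to one. Apply \eqref{eq:exact} with $A=\{2,\ldots,d+1,k\}$ and $W=S^*\cup\{k\}$. As $D>d$, this gives $\bp\{k\in S\mid\cri(S)=0\}\gtrsim\pi_{d+1}/\pi_d\gtrsim q$.

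In both cases, choose $\omega_n\to\infty$ such that $\eta_1\le q/\omega_n^2$. If $B_1q\le\omega_n$, then $\p(\heta_k<\heta_1)\le\p(\heta_1>0)\le B_1\eta_1\le1/\omega_n$. If $B_1q>\omega_n$, the inequalities of Chebyshev and Markov give
\[
\p(\heta_k<\heta_1)\le\p(\heta_k<\eta_k/2)+\p(\heta_1>\eta_k/2)\le\frac4{B_1\eta_k}+\frac{2\eta_1}{\eta_k}\le\frac C{\omega_n}.
\]
So the expected number of noise features ranked strictly below feature $1$ is $o(p)$, whatever $B_1$ is. Hence $\mms/p\to1$ in probability. \qed

\end{document}
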